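# Estimating Divergences between Discrete Decomposable Models from $\sqrt n$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known methods for estimating the total variation distance between two graphical models on $n$ variables first learn both models, which takes order $n$ samples. We show that learning is unnecessary. For decomposable models or Bayesian networks on known, possibly different graphs, whose table cells have probability zero or at least $\mu$, the distance can be estimated to within $\varepsilon$ from $O(\mu^{-1}(\sqrt n/\varepsilon^2+\log\mu^{-1}))$ samples. The dependence on $n$ and $\varepsilon$ is optimal, and is the same as for merely testing equality. For small $\varepsilon$, the dependence on $\mu$ is optimal up to logarithmic factors. The estimator runs the junction tree algorithm on bias-corrected complex factors. At fixed accuracy the result extends to every bounded $f$-divergence, and can be achieved in polynomial time on a common Bayesian network of any treewidth.

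## 1 Introduction

Measuring concept drift, locating anomalies and checking a fitted model all call for the divergence between distributions that are known only through samples. In high dimensions this requires structural assumptions. Lee, Piatkowski, Petitjean and Webb (2023) take both distributions to be decomposable models (DMs), and obtain any $\alpha\beta$-divergence exactly from the junction tree algorithm. Later work gives approximation schemes for the total variation distance between Bayesian networks of small treewidth (Bhattacharyya et al. 2024) and between mixtures of product distributions (Bhattacharyya et al. 2026). These results take the parameters as given. They leave open how much data the divergence requires.

To our knowledge, the best general answer is to learn both models and compare the results. For Bayesian networks (BNs) of bounded in-degree this takes $\tilde O(n/\varepsilon^2)$ samples (Bhattacharyya et al. 2020). Testing whether the distance is zero is cheaper. Canonne et al. (2017) do so with $O(\sqrt n/\varepsilon^2)$ samples, provided that no conditional probability or parent configuration is too rare.

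Estimation is usually much harder than testing. On an unstructured domain of size $k$ it takes order $k/\log k$ samples rather than $\sqrt k$ (Valiant and Valiant 2011). Canonne et al. transfer this to an $\Omega(n/\log n)$ bound for product distributions with very small marginals. We show that, for graphical models with known graphs, only rare events can cause such a gap in $n$.

**Definition 1 (rows, cells, rare mass).** Let $P(x)=\prod_{i=1}^nP(x_i\mid x_{\mathrm{pa}(i)})$. A *row* $r$ is a variable together with a configuration of its parents. A *cell* $e=(r,a)$ also specifies a value $a$ of the variable. We regard rows and cells as events, so each $x$ lies in $n$ cells $e_1(x),\dots,e_n(x)$. The *rare mass* of $P$ is
$$\varrho_\mu(P)=P\{x:\ P(e_i(x))<\mu\text{ for some }i\}.$$
We call $P$ *$\mu$-regular* if $\varrho_\mu(P)=0$.

For example, a network of in-degree $d$ whose conditional probabilities are all at least $\eta$ is $\eta^{d+1}$-regular. Regularity permits zero probabilities and long-range dependence.

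Our main result, Theorem 5, applies to any two BNs $P$ and $Q$ with known graphs. From
$$O\Big(\frac1\mu\Big(\frac{\sqrt n}{\varepsilon^2}+\log\frac1\mu\Big)\Big)$$
samples, it estimates their total variation distance with expected error at most $\varepsilon+\varrho_\mu(P)+\varrho_\mu(Q)$. Theorem 6 gives lower bounds. For binary DMs of treewidth $w$ with $\mu$ of order $2^{-w}$, the worst-case sample complexity at small $\varepsilon$ is
$$2^w\sqrt n/\varepsilon^2$$
up to a factor $O(w^2)$. Theorem 7 gives a polynomial-time estimator for a common graph of unbounded treewidth.

A related effect is known for linear models, where the best achievable prediction error can be estimated before a predictor can be learned (Kong and Valiant 2018). Here the log-likelihood ratio need not be approximately Gaussian, so no single quadratic functional determines the distance. All proofs are in the appendix.

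## 2 Background and Notation

Variables take finitely many values. We assume $0<\varepsilon\le1/4$ and $0<\mu\le1/2$. The letters $C,c$ and the notation $O(\cdot)$ denote absolute constants unless stated otherwise.

### 2.1 Decomposable Models

A DM is a Markov network on a chordal graph. Orienting the graph by a perfect elimination ordering turns it into a BN in which each variable forms a clique with its parents. Hence a DM is $\mu$-regular whenever every nonzero entry of its clique marginals is at least $\mu$. We work with BNs, number the variables of each in topological order, and write $p_e=P(e)/P(r)$ for a cell $e$ of row $r$.

### 2.2 Junction Tree Computation

Following Lee et al., a *computation graph* $\mathcal H$ is a chordal graph in which every factor of either model lies inside a clique. Suppose $\mathcal H$ has treewidth $w(\mathcal H)$ and each variable has at most $q$ values. The junction tree algorithm then sums a product of $2n$ such factors over all $x$ in $O(nq^{w(\mathcal H)+1})$ arithmetic operations. The factors may be complex.

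### 2.3 Divergences

For a prior $\tau\in(0,1)$, the Bayes error of distinguishing $P$ from $Q$ is
$$B_\tau=\sum_x\min\{\tau P(x),(1-\tau)Q(x)\}.$$
The total variation distance is $\mathrm{TV}(P,Q)=1-2B_{1/2}$.

For convex $f$ with $f(1)=0$, the $f$-divergence is $D_f=\sum_xQ(x)f(P(x)/Q(x))$. It is *bounded* if the limits $f(0)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$ are finite. Examples are total variation, squared Hellinger distance, Jensen–Shannon divergence, and the $\alpha\beta$-divergences with $\alpha,\beta>0$ and $\alpha+\beta=1$.

## 3 Total Variation Distance between DMs

The minimum in $B_\tau$ does not factorize over a graph, but powers do. We therefore use the Hellinger transform
$$H(z)=\sum_xP(x)^zQ(x)^{1-z},\qquad 0<\operatorname{Re}z<1,$$
with $0^z=0$. This is the functional $f_2$ of Lee et al. with complex exponents.

The Fourier expansion of the minimum is classical; see Vedaldi and Zisserman (2012). We need the following quantitative form. Put
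$$h=\frac1{\log(1/\varepsilon)},\qquad z_k=\tfrac12+\mathrm ikh,\qquad\gamma_k=\frac h{2\pi|z_k|^2},\qquad\mathcal K=\{k\in\mathbb Z:|k|h\le1/\varepsilon\}.$$

**Theorem 1.** *For all $s,t\ge0$,*
$$\Big|\min(s,t)-\sum_{k\in\mathcal K}\gamma_ks^{z_k}t^{1-z_k}\Big|\le C\varepsilon(s+t).$$
*Moreover, $\psi(L)=\sum_{k\in\mathcal K}\gamma_kz_ke^{\mathrm ikhL}$ is real and satisfies $|\psi(L)|\le C$ for all real $L$.*

It thus suffices to estimate $H(z_k)$ for $k\in\mathcal K$. Substituting maximum likelihood estimates from $m$ samples does not work. Each of the $n$ factors then has a bias of order $1/m$, and these biases accumulate. We will reduce each bias to order $1/m^2$ and show that the remaining fluctuations largely cancel.

## 4 Estimating Functional $H$ between DMs

### 4.1 Corrected Factors

We describe the procedure for $P$. It is applied independently to $Q$, using the graph of $Q$. Take $2m$ samples and put $\lambda=m\mu/8$.

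**Definition 2 (counts).** The first $m$ samples form the *pilot*. A cell is *kept* if it occurs at least $3m\mu/4$ times in the pilot. A row is *active* if it has a kept cell. For an active row $r$, let $M_r$ be one third of its pilot count, rounded down.

Among the other $m$ samples, take the first $M_r$ that lie in $r$, and let $X_e$ count how many of these lie in the cell $e$ of $r$. The procedure *aborts* if some active row has fewer than $M_r$ such samples.

Call the pilot *good* if:

1. every cell with $P(e)\ge\mu$ is kept;
2. every kept cell has $P(e)\ge\mu/2$;
3. every active row has $mP(r)/4\le M_r\le mP(r)/2$.

For a good pilot, every kept cell satisfies
$$M_rp_e\ge\lambda.\tag{1}$$
Given the pilot, *ideal counts* are independent across active rows, and multinomial with parameters $M_r$ and $(p_e)$ within row $r$.

**Theorem 2.** *Let $\lambda\ge C$. With probability at least $1-C(n/\mu)e^{-c\lambda}$, the pilot is good and there is no abort. Given the pilot, the counts can be coupled with ideal counts so that they agree unless there is an abort.*

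**Definition 3 (corrected factors).** For a kept cell $e$ of row $r$ with $X_e>0$, let
$$\hat g_e(z)=\Big(\frac{X_e}{M_r}\Big)^z\Big(1+\frac{z(1-z)}2\Big(\frac1{X_e}-\frac1{M_r}\Big)\Big).$$
In all other cases let $\hat g_e(z)=0$. With superscripts indicating the model, define
$$\hat H(z)=\sum_x\ \prod_i\hat g^P_{e_i^P(x)}(z)\ \prod_i\hat g^Q_{e_i^Q(x)}(1-z).$$

The correction is a first-order bias correction of the kind Miller (1955) introduced for entropy. We apply it to each factor before summing.

### 4.2 Error of the Estimate

In this subsection we fix good pilots and use ideal counts. For a kept cell put
$$y_e=\frac{X_e}{M_rp_e}-1,\qquad G_e=\frac{\hat g_e(z)}{p_e^z},\qquad v=\frac{|z|^4}{\lambda^2}.$$

**Theorem 3.** *Let $\lambda\ge1$, $\operatorname{Re}z\in[1/4,3/4]$ and $v\le1$. For any kept cells $e,e'$,*
$$\begin{aligned}
\mathbb E\,G_e&=1+O(v),\\
\mathbb E\,G_e\overline{G_{e'}}&=1+|z|^2\,\mathbb E\,y_ey_{e'}+O(v),\\
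\mathbb E\,G_e\overline{zy_{e'}}&=|z|^2\,\mathbb E\,y_ey_{e'}+O(v).
\end{aligned}$$

The product of the factors is still a poor estimate of $P(x)^z$ at any given $x$: its relative variance can be exponential in $n/m$. The next theorem shows that these errors are spread over so many directions that they almost vanish from the sum.

Let $\mathcal A_P$ be the set of $x$ all of whose cells are kept, and put $U_P(x)=\sum_iy_{e_i(x)}$ on $\mathcal A_P$. Define $\mathcal A_Q$ and $U_Q$ likewise, and let $\mathcal A=\mathcal A_P\cap\mathcal A_Q$.

**Theorem 4.** *Let $\operatorname{Re}z=1/2$ and $nv\le c$. Then*
$$\hat H(z)=\sum_{x\in\mathcal A}P(x)^zQ(x)^{1-z}\big(1+zU_P(x)+(1-z)U_Q(x)\big)+\mathcal E(z),\qquad\mathbb E|\mathcal E(z)|^2\le Cnv.\tag{2}$$
*For every real function $\varphi$ vanishing outside $\mathcal A_P$,*
$$\mathbb E\Big(\sum_{x\in\mathcal A_P}P(x)\varphi(x)U_P(x)\Big)^2\le\frac4m\sum_xP(x)\varphi(x)^2.\tag{3}$$
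*The same holds for $Q$.*

The proof treats each model separately, so it needs no relation between the two graphs.

## 5 Sample Complexity

Let $\hat B_\tau$ be the real part of
$$\sum_{k\in\mathcal K}\gamma_k\,\tau^{z_k}(1-\tau)^{1-z_k}\hat H(z_k),\tag{4}$$
clipped to $[0,1]$. After an abort, let $\hat B_\tau=0$.

**Theorem 5 (main theorem).** *Let $P$ and $Q$ be BNs on the same $n$ variables, with any two known graphs. If*
$$m\ge\frac C\mu\Big(\frac{\sqrt n}{\varepsilon^2}+\log\frac1\mu\Big),$$
*then for every $\tau\in(0,1)$,*
$$\mathbb E|\hat B_\tau-B_\tau|\le O(\varepsilon)+\tau\varrho_\mu(P)+(1-\tau)\varrho_\mu(Q).$$
*In particular, $1-2\hat B_{1/2}$ estimates $\mathrm{TV}(P,Q)$ with expected error at most $O(\varepsilon)+\varrho_\mu(P)+\varrho_\mu(Q)$.*

**Corollary 1.** *Fix a bounded $f$-divergence and $\varepsilon$. For $\mu$-regular $P$ and $Q$, it can be estimated with expected error $\varepsilon$ from $O_{f,\varepsilon}\big((\sqrt n+\log(1/\mu))/\mu\big)$ samples.*

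We now turn to lower bounds. Part (a) below is the known bound for uniformity testing (Canonne et al. 2017; Daskalakis, Dikkala and Kamath 2018). Part (b) is new.

**Theorem 6.** *Let $P$ be the uniform distribution on $\{\pm1\}^n$, known to the estimator. Consider estimating $\mathrm{TV}(P,Q)$ to within $\varepsilon$ with probability $2/3$.*

*(a) For $\varepsilon\le c$, this requires $c\sqrt n/\varepsilon^2$ samples, even if $Q$ is a product distribution with marginals in $[1/4,3/4]$.*

*(b) Let $w\ge C$, $n\ge2w$ and $\varepsilon\le c/w^2$. There is a chordal graph of treewidth $w$ on which this requires $c\,2^w\sqrt n/(w^2\varepsilon^2)$ samples, even if $Q$ is $2^{-w-2}$-regular.*

The distributions in (a) are $4^{-w-1}$-regular DMs on every chordal graph of treewidth $w$. So for fixed $w$ and fixed $\mu\le4^{-w-1}$, the sample complexity is $\Theta(\sqrt n/\varepsilon^2)$ on every pair of such graphs.

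Part (b) shows that the factor $1/\mu$ in Theorem 5 is necessary up to $\log^2(1/\mu)$. For comparison, the identity tester of Canonne et al. depends on the in-degree $w$ only through $2^{w/2}$.

## 6 Computational Complexity

Once the counts are formed, each $\hat H(z_k)$ takes one junction tree computation. Hence (4) costs
$$O\big(nq^{w(\mathcal H)+1}\varepsilon^{-1}\log(1/\varepsilon)\big)$$
arithmetic operations and evaluations of elementary functions. The treewidth of $\mathcal H$ affects the running time but not the number of samples.

When the two networks share a graph, treewidth can be removed from the running time too. For real $z$ the corrected factors are nonnegative, and their sum can be estimated by sampling one variable at a time.

**Theorem 7.** *Fix a bounded $f$-divergence and $\varepsilon$. Let $P$ and $Q$ be $\mu$-regular BNs on a common known graph of any treewidth. Then $D_f$ can be estimated to within $\varepsilon$, with probability $2/3$, from $O_{f,\varepsilon}\big((\sqrt n+\log(1/\mu))/\mu\big)$ samples, in time polynomial in the size of the sample.*

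## 7 Conclusion

The total variation distance between regular graphical models can be estimated from the square root of the number of samples, as a function of $n$, needed to learn them. For bounded treewidth and fixed regularity, the optimal rate is $\sqrt n/\varepsilon^2$, and a junction tree computation attains it.

The graphs must be known and correct, and the rare-mass term cannot be dropped, by the $\Omega(n/\log n)$ bound of Canonne et al. We have not determined the optimal rate when rare cells dominate, nor closed the $w^2$ gap in Theorem 6. Theorem 7 gives no explicit dependence on $\varepsilon$. Whether the optimal dependence is attainable in polynomial time at unbounded treewidth remains open.

## Appendix A: Proof of Theorem 1

The first claim is trivial if $st=0$. Otherwise put $L=\log(s/t)$. The Fourier transform of $e^{-|L|/2}$ is $1/(1/4+\omega^2)$, so Poisson summation gives
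$$\sum_{k\in\mathbb Z}\gamma_ks^{z_k}t^{1-z_k}=\sqrt{st}\sum_{j\in\mathbb Z}e^{-|L+2\pi j/h|/2}.$$
The term $j=0$ equals $\min(s,t)$. Every other term is at most $\max(s,t)\varepsilon^{\pi|j|}$. The terms $k\notin\mathcal K$ contribute at most $\sqrt{st}\sum_{k\notin\mathcal K}\gamma_k=O(\varepsilon\sqrt{st})$.

For the second claim, pairing $k$ with $-k$ gives
$$\psi(L)=\frac12\sum_{k\in\mathcal K}\gamma_k\cos(khL)-\frac1\pi\sum_{k\in\mathcal K,\,k\ge1}\frac{k^2h^2}{1/4+k^2h^2}\cdot\frac{\sin(khL)}k.$$
The first sum is bounded because $\sum_k\gamma_k=O(1)$. The partial sums of $\sum_k\sin(k\theta)/k$ are bounded uniformly in $\theta$, and the multipliers in the second sum increase within $[0,1]$. Summation by parts therefore bounds the second sum. ∎

## Appendix B: Proof of Theorem 2

Each variable has at most $2/\mu$ rows and $2/\mu$ cells of probability at least $\mu/2$. By Chernoff's bound, each of these has counts within a factor $1\pm0.1$ of their mean in both halves of the sample, except with probability $Ce^{-c\lambda}$.

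The remaining cells of a variable can be split into at most $4/\mu+1$ groups of probability at most $\mu/2$. To do so, leave cells heavier than $\mu/4$ on their own and merge the others greedily. Each group has pilot count below $3m\mu/4$, except with probability $e^{-c\lambda}$. A union bound proves the first claim.

For the second claim we use the stack representation familiar from Markov chains (Billingsley 1961). Canonne et al. use a similar device. Give each row of positive probability an infinite sequence of independent draws from its conditional distribution, independently across rows. Generate the second half of the sample in topological order, always taking the next unused draw of the required row. This produces $m$ independent samples from $P$.

Counting the first $M_r$ draws of each active row gives ideal counts. These equal the actual counts unless there is an abort. ∎

## Appendix C: Proof of Theorem 3

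Drop the subscripts, and put $\theta=z(1-z)/2$ and $\sigma=|z|/\sqrt\lambda\le1$. Since $|z|\ge1/4$, any polynomial of degree $j$ in $z$ with bounded coefficients is $O(|z|^j)$. We have $\mathbb Ey^2=1/(Mp)-1/M$ and, when $X>0$,
$$G=(1+y)^z\Big(1+\theta\Big(\frac1{Mp(1+y)}-\frac1M\Big)\Big).$$

For $|y|\le1/2$, Taylor's theorem in the real variable $y$, together with (1), gives
$$G=1+zy+\theta(\mathbb Ey^2-y^2)+(\beta_1y+\beta_3y^3)+R,\qquad|R|\le C|z|^4(y^4+y^2/\lambda),\tag{5}$$
where
$$\beta_1=z\theta\,\mathbb Ey^2-\frac\theta{Mp}=O(|z|^3/\lambda),\qquad\beta_3=\binom z3=O(|z|^3).$$
The bound on $R$ also holds for $|y|>1/2$, including the case $X=0$. Indeed $|G|\le(1+|y|)(1+|\theta|)$, so $G$ and every explicit term of (5) are then $O(|z|^4y^4)$.

By (1), binomial moments satisfy $\mathbb E|y|^j=O(\lambda^{-j/2})$ for $j\le8$. The five terms of (5) therefore have $L^2$ norms $O(\sigma^j)$ for $j=0,1,2,3,4$ respectively. Call $j$ the order of the term.

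Substitute (5) into the three expectations and group products by total order.

- Products of order at least four contribute $O(\sigma^4)=O(v)$, by Cauchy–Schwarz.
- Among orders one and two, only $|z|^2y_ey_{e'}$ can have nonzero mean.
- At order three, the only nonzero means are $O(|z|^3)$ times third moments $\mathbb Ey_ey_{e'}^2$, possibly with $e=e'$.

These third moments vanish for cells in different rows. Within one row, $y_e$ is an average of $M$ independent copies of $\xi_e=\mathbf 1_e/p_e-1$. Hence
$$|\mathbb Ey_ey_{e'}^2|=M^{-2}|\mathbb E\xi_e\xi_{e'}^2|\le(M^2p_ep_{e'})^{-1}\le\lambda^{-2}.$$
So order three also contributes $O(v)$. ∎

## Appendix D: Proof of Theorem 4

We first study $P$ alone. Put $a(x)=P(x)^z\mathbf 1[x\in\mathcal A_P]$, so that $\|a\|_2\le1$. On $\mathcal A_P$ write
$$G(x)=\prod_iG_{e_i(x)},\qquad Y(x)=G(x)-1-zU_P(x).$$
The product of the corrected factors is the vector $aG=a+zaU_P+aY$, with products taken pointwise and extended by zero. For a random vector $\xi$, let $\Sigma(\xi)=\mathbb E\,\xi\xi^*$. We claim that, in Frobenius norm,
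$$\|\Sigma(aY)\|_F=O(nv),\qquad\|\Sigma(aG-a)\|_F=O(\sqrt{nv}).\tag{6}$$

**Step 1: second moments.** For $x,x'\in\mathcal A_P$, put
$$s_i=|z|^2\,\mathbb E\,y_{e_i(x)}y_{e_i(x')},\qquad S=\sum_is_i.$$
By (1), $|s_i|\le\sqrt v$. Counts of different variables are independent, so Theorem 3 gives
$$\mathbb E\,G(x)\overline{G(x')}=A_n,\qquad\text{where }A_t=\prod_{i\le t}(1+s_i+\delta_i).$$
Here $|\delta_i|\le Cv$, and $\delta_i$ depends only on $e_i(x)$ and $e_i(x')$.

Similarly, $\mathbb EG(x)=1+O(nv)$ and $|z|^2\,\mathbb E\,U_P(x)U_P(x')=S$. Also,
$$\mathbb E\,G(x)\overline{zU_P(x')}=\mathbb EG(x)\sum_i\frac{s_i+O(v)}{1+O(v)}=S+O\big(nv(1+|S|)\big).$$
Combining these identities gives
$$\mathbb E\,Y(x)\overline{Y(x')}=A_n-1-S+O\big(nv(1+|S|)\big).\tag{7}$$

**Step 2: a martingale.** Now draw $x$ and $x'$ independently from $P$. Extend $\delta_i$ by zero when either cell is not kept.

To extend $s_i$, divide the values of each active row into classes. Each kept value is its own class, and the other values form one more class. For values $b,b'$ put
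$$\kappa_r(b,b')=\frac{\mathbf 1[b,b'\text{ are in the same class}]}{P(\text{class of }b\mid r)}-1.$$
Let $s_i=|z|^2\kappa_r(x_i,x_i')/M_r$ if $x$ and $x'$ use the same active row $r$ at variable $i$, and let $s_i=0$ otherwise. By the multinomial covariance formula, this agrees with Step 1.

For independent draws $b,b'$ from row $r$, the variable $\kappa_r$ has mean zero. Its second moment is the number of classes of positive probability minus one. This is at most the number of kept values, which is at most $M_r/\lambda$ by (1).

Reveal the pairs $(x_i,x_i')$ in topological order. Since $M_r\ge\lambda$,
$$\mathbb E[s_i\mid\text{past}]=0,\qquad\mathbb E[s_i^2\mid\text{past}]\le v.$$

Write $\|\cdot\|$ for the norm of $L^2(P\otimes P)$. Then $\|S\|\le\sqrt{nv}$ and $\|A_t\|^2\le(1+Cv)^t=O(1)$. In the identity
$$A_t-1=\sum_{i\le t}A_{i-1}s_i+\sum_{i\le t}A_{i-1}\delta_i,$$
the terms of the first sum are orthogonal, and the second sum has norm $O(nv)$. Thus $\|A_t-1\|=O(\sqrt{nv})$. Applying the same argument to
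$$A_n-1-S=\sum_i(A_{i-1}-1)s_i+\sum_iA_{i-1}\delta_i$$
gives $\|A_n-1-S\|=O(nv)$.

Since $|a(x)|^2\le P(x)$, equation (7) now yields the first bound of (6). Likewise $\|\Sigma(zaU_P)\|_F\le\|S\|$. The second bound follows from
$$0\preceq\Sigma(aG-a)\preceq2\Sigma(zaU_P)+2\Sigma(aY),$$
because the Frobenius norm is monotone on positive semidefinite matrices.

**Step 3: combining the models.** Let $a',G',Y'$ be the corresponding objects for $Q$, at the same $z$. Since $\bar z=1-z$, we have $\hat H(z)=\langle aG,a'G'\rangle$, where the inner product conjugates its second argument. Expanding gives (2) with
$$\mathcal E(z)=\langle aY,a'\rangle+\langle a,a'Y'\rangle+\langle aG-a,\ a'G'-a'\rangle.$$
The first term has second moment at most $\|\Sigma(aY)\|_F\|a'\|_2^2=O(nv)$. The second term is bounded in the same way. The two samples are independent, so the third term has second moment
$$\operatorname{tr}\big(\Sigma(aG-a)\,\Sigma(a'G'-a')\big)\le\|\Sigma(aG-a)\|_F\,\|\Sigma(a'G'-a')\|_F=O(nv).$$

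**Step 4: the linear term.** Put $\varphi_e=\mathbb E_P[\varphi\mid e]$, which is zero for cells that are not kept. The sum in (3) equals
$$\sum_{r\text{ active}}P(r)\sum_{e\text{ in }r}\varphi_e\Big(\frac{X_e}{M_r}-p_e\Big).$$
It has mean zero, and its variance is
$$\sum_{r\text{ active}}\frac{P(r)^2}{M_r}\operatorname{Var}_{e\sim P(\cdot\mid r)}(\varphi_e)\le\frac4m\sum_i\mathbb E_PD_i^2,$$
where
$$D_i=\mathbb E_P[\varphi\mid x_{\mathrm{pa}(i)},x_i]-\mathbb E_P[\varphi\mid x_{\mathrm{pa}(i)}].$$
Each $D_i$ has mean zero given $x_1,\dots,x_{i-1}$, so the $D_i$ are orthogonal. Also $\mathbb E_P\varphi D_i=\mathbb E_PD_i^2$. Bessel's inequality gives $\sum_i\mathbb E_PD_i^2\le\mathbb E_P\varphi^2$, which proves (3). ∎

## Appendix E: Proof of Theorem 5 and Corollary 1

By Theorem 2 and the bound on $m$, a bad pilot or an abort has probability $O(\varepsilon)$. Since the output lies in $[0,1]$, we may fix good pilots and use ideal counts. Clipping cannot increase the error.

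For $k\in\mathcal K$ we have $|z_k|^2\le2/\varepsilon^2$, so Theorem 4 applies. Substitute (2) into (4) and consider the three kinds of term.

**Deterministic terms.** By Theorem 1, their sum is within $O(\varepsilon)$ of
$$\sum_{x\in\mathcal A}\min\{\tau P(x),(1-\tau)Q(x)\}.$$
Every $x\notin\mathcal A_P$ has a cell of probability below $\mu$, and likewise for $Q$. So this sum differs from $B_\tau$ by at most $\tau\varrho_\mu(P)+(1-\tau)\varrho_\mu(Q)$.

**Linear terms.** The terms containing $U_P$ sum to $\sum_xP(x)\varphi(x)U_P(x)$, where $\varphi$ vanishes outside $\mathcal A$ and on $\mathcal A$ equals
$$\varphi(x)=\sqrt{\tau(1-\tau)\frac{Q(x)}{P(x)}}\ \psi\Big(\log\frac{\tau P(x)}{(1-\tau)Q(x)}\Big).$$
Theorem 1 gives $\sum_xP(x)\varphi(x)^2=O(1)$. By (3), these terms have expected absolute value $O(m^{-1/2})=O(\varepsilon)$. The terms containing $U_Q$ are symmetric.

**Remainders.** By (2), their expected absolute value is at most
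$$\sum_{k\in\mathcal K}\gamma_k\frac{C\sqrt n\,|z_k|^2}\lambda=O\Big(\frac{h|\mathcal K|\sqrt n}\lambda\Big)=O\Big(\frac{\sqrt n}{\lambda\varepsilon}\Big)=O(\varepsilon).$$
This proves Theorem 5.

For the corollary, put
$$\phi_f(t)=f'(\infty)\,t+f(0)(1-t)-(1-t)f\Big(\frac t{1-t}\Big).$$
This function extends continuously to $[0,1]$ and vanishes at both ends. Summing over $x$ with $P(x)+Q(x)>0$,
$$D_f=f(0)+f'(\infty)-\sum_x\big(P(x)+Q(x)\big)\,\phi_f\Big(\frac{P(x)}{P(x)+Q(x)}\Big).\tag{8}$$
Approximate $\phi_f$ uniformly to within $\varepsilon/4$ by piecewise linear interpolation. The interpolant is a finite linear combination of the functions $\min\{\tau t,(1-\tau)(1-t)\}$.

By (8), $D_f$ is then within $\varepsilon/2$ of an affine combination of finitely many $B_\tau$, whose coefficients depend only on $f$ and $\varepsilon$. Apply Theorem 5 to each of them with sufficiently small error. ∎

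## Appendix F: Proof of Theorem 6

**One block.** Fix $k\ge1$ and $0<\rho\le1/2$, and put $\Delta=\rho/\sqrt k$. For $t\in[0,1]$ and $\theta\in\{\pm1\}^k$, let $Q_{t,\theta}$ be the product distribution on $\{\pm1\}^k$ with means $\theta_i\Delta\sqrt t$. Its distance from the uniform distribution is
$$F(t)=\tfrac12\,\mathbb E\Big|\prod_i(1+\Delta\sqrt t\,x_i)-1\Big|,$$
where $x$ is uniform.

The terms of degree at least two in this product have squared $L^2$ norm at most $e^{\rho^2}-1-\rho^2\le\rho^4$. Khintchine's inequality therefore gives
$$|F(t)-\alpha\rho\sqrt t|\le\rho^2/2,\qquad\text{where }\alpha=\frac{\mathbb E|\sum_ix_i|}{2\sqrt k}\in[1/4,1/2].\tag{9}$$

Let $\Lambda_t$ be the likelihood ratio, against the uniform distribution, of $M$ samples from $Q_{t,\theta}$ with $\theta$ uniformly random. Direct expansion gives
$$\mathbb E\Lambda_t\Lambda_{t'}=\Big(\sum_j\binom M{2j}(\Delta^4tt')^j\Big)^k=\sum_jb_j(tt')^j,\qquad0\le b_j\le\frac1{j!}\Big(\frac{M^2\rho^4}{2k}\Big)^j.\tag{10}$$
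The bound on $b_j$ uses $\binom M{2j}\le(M^2/2)^j/j!$.

**Part (a).** Take $k=n$ and $\rho=12\varepsilon$. For small $\varepsilon$, (9) gives $F(1)>2\varepsilon$, while $F(0)=0$. An estimator therefore distinguishes $t=0$ from $t=1$. If $M\le\sqrt n/(3\rho^2)$, then (10) gives $\mathbb E(\Lambda_1-1)^2\le e^{1/18}-1$. The two laws of the data are then at distance less than $1/3$, a contradiction.

**Part (b).** Take a clique of $w$ root variables and join each of the other $k=n-w$ variables to all the roots. This graph is chordal, with treewidth $w$.

Let the roots be uniform. For each of their $K=2^w$ configurations $u$, let the other variables have law $Q_{t_u,\theta_u}$. Every cell has probability at least $2^{-w-2}$, and
$$\mathrm{TV}(P,Q)=\frac1K\sum_uF(t_u).$$

We use the moment-matching method of Lepski, Nemirovski and Spokoiny (1999). There is a constant $c_0>0$ such that, for every $d\ge1$, some probability measures $\pi_0,\pi_1$ on $[0,1]$ have equal moments up to order $d$ and satisfy
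$$\int\sqrt t\,d\pi_1-\int\sqrt t\,d\pi_0\ge c_0/d.$$
This is Lemma 1 of Cai and Low (2011) after squaring the variable, combined with Bernstein's lower bound for polynomial approximation of $|x|$.

Set $d=2w+8$ and $\rho=24d\varepsilon/c_0$. The assumption $\varepsilon\le c/w^2$ ensures $\rho^2\le\varepsilon$. Under hypothesis $j\in\{0,1\}$, draw all $t_u$ from $\pi_j$ and all $\theta_u$ uniformly, independently.

By (9), the means of $\mathrm{TV}(P,Q)$ under the two hypotheses differ by at least $5\varepsilon$. Its variance is at most $\rho^2/K\le\varepsilon^2/100$ for large $w$. By Chebyshev's inequality, an estimator identifies either hypothesis with probability at least $0.65$. So the two laws of the data must be at distance at least $0.3$.

Put $M_*=\sqrt k/\rho^2$, and note that $M_*\ge1/\varepsilon\ge w+7$. Suppose there are at most $KM_*/6$ samples. The root values have the same law under both hypotheses. By Chernoff's bound, some configuration $u$ occurs more than $M_*$ times with probability at most $K2^{-M_*}\le1/128$.

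Otherwise, condition on the root values. The $K$ blocks are then independent. In each block, (10) and the matching moments give
$$\mathbb E\Big(\int\Lambda_t\,d(\pi_1-\pi_0)\Big)^2=\sum_jb_j\Big(\int t^j\,d(\pi_1-\pi_0)\Big)^2\le\sum_{j>d}2^{-j}=2^{-d}.$$
The two laws of the data are thus at distance at most $1/128+K2^{-d/2}/2<0.05$, a contradiction. Hence more than $KM_*/6=\Omega(2^w\sqrt n/(w^2\varepsilon^2))$ samples are needed. ∎

## Appendix G: Proof of Theorem 7

**Reduction to real exponents.** We claim that the functions $t^z(1-t)^{1-z}$ with $z\in[1/4,3/4]$ span a dense subspace of the continuous functions on $[0,1]$ that vanish at both ends.

Suppose a finite signed measure $\nu$ on $(0,1)$ annihilates them. The function $z\mapsto\int t^z(1-t)^{1-z}d\nu$ is analytic for $0<\operatorname{Re}z<1$, so it vanishes on this strip. On the line $\operatorname{Re}z=1/2$ it is the Fourier transform of $\sqrt{t(1-t)}\,d\nu$ in the coordinate $\log(t/(1-t))$. Hence $\nu=0$, and the claim follows from the Hahn–Banach theorem.

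By (8), $D_f$ is within $\varepsilon/2$ of a fixed affine combination of finitely many $H(z)$ with $z\in[1/4,3/4]$. It suffices to estimate one such value to any fixed accuracy and confidence.

**One run.** Take $m=C'(\sqrt n+\log(1/\mu))/\mu$, where $C'$ depends on the required accuracy and confidence, and form the corrected factors. As before, fix good pilots and use ideal counts. By regularity, the kept cells are exactly those of positive probability.

For a cell $e$ and a row $r$, put
$$\hat u_e=\hat g^P_e(z)\,\hat g^Q_e(1-z)\ge0,\qquad Z_r=\sum_{e\text{ in }r}\hat u_e.$$
Generate $x$ in topological order, choosing the cell $e$ of the current row $r$ with probability $\hat u_e/Z_r$. Output the product $W$ of the $Z_r$ over the rows visited. If some $Z_r$ is zero, stop and output $W=0$.

Given the counts, the mean of $W$ is $\hat H(z)$. By Theorem 3,
$$\mathbb EW=H(z)+O(n/\lambda^2).$$
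By independence across rows, and summing out the variables in reverse order,
$$\mathbb EW^2=\sum_x\prod_i\mathbb E\big[\hat u_{e_i(x)}Z_{r_i(x)}\big]\le\big(\max_r\mathbb EZ_r^2\big)^n,\tag{11}$$
where $r_i(x)$ is the row of $e_i(x)$.

**The second moment of a row.** Consider a row that is active for both models, since otherwise $Z_r=0$. Let $p$ and $q$ be its two conditional distributions, and $M$ and $M'$ its two sample sizes. Put $u_a=p_a^zq_a^{1-z}$ and $s=\sum_au_a\le1$.

The function $z\mapsto1-\sum_ap_a^zq_a^{1-z}$ is concave and nonnegative on $(0,1)$. So on $[1/4,3/4]$ it is at least half its value at $1/2$. This gives
$$1-s\ge\frac14\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\ge\frac1{16}\sum_a(p_a-q_a)^2.$$

Theorem 3 and the multinomial covariance formula give
$$\mathbb EZ_r^2\le s^2+\frac{\operatorname{Var}_{a\sim p}(u_a/p_a)}M+\frac{\operatorname{Var}_{a\sim q}(u_a/q_a)}{M'}+O(\lambda^{-2}).$$
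Since $u_a$ lies between $p_a$ and $q_a$, inequality (1) shows that the second term is at most
$$\sum_{a:\,p_a>0}\frac{(u_a-p_a)^2}{Mp_a}\le\frac1\lambda\sum_a(p_a-q_a)^2\le\frac{16(1-s)}\lambda.$$
The third term obeys the same bound. For $\lambda\ge32$ we conclude that
$$\mathbb EZ_r^2\le s+(1-s)+O(\lambda^{-2})=1+O(\lambda^{-2}).$$

By (11), $\mathbb EW^2=O(1)$. Now average a sufficiently large constant number of runs, each with fresh samples, and apply Chebyshev's inequality. Taking $C'$ large makes both the bias and the probability of any bad pilot or abort as small as required. Each run only counts cells and makes $n$ random choices, so it takes polynomial time. ∎
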